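\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\score}{\dot\ell}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Misfit that cannot be predicted cannot be detected: an information inequality,
with an attenuation law for all tests of logistic regression on Gaussian covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the true and fitted linear predictors are jointly Gaussian with correlation $\rho$,
a test that groups on the fitted predictor sees a departure of degree $k$ with its
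non-centrality multiplied by $\rho^{2k}$. We ask whether another test can avoid this
loss. Our main result holds whenever the observations are independent and identically
distributed given a nuisance parameter, whose dimension and prior are arbitrary. The
Fisher information in $n$ observations is at most $n+\frac12$ times the information in
one validation observation, when the nuisance parameter has been learnt from $2n$ others.
Both constants are asymptotically sharp. In binary regression this bounds the power of
every test by the part of the departure that can be predicted out of sample. For Gaussian
covariates with known covariance, and any prior on the direction of the coefficients, the
information about a departure of Hermite order $k\ge2$ from the logistic link is of order
$n$ times the $k$th moment of the posterior overlap, up to a constant factor in the sample
size at which that moment is evaluated. For such covariates we also find the order of the
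sample size needed to detect a fixed wrong link. It is $s\log(1+p^{k/(k+1)}/s)$ when at
most $s$ of $p$ uncorrelated covariates are active. Under collinearity, when the share of
the signal on each principal component is known, it is the solution of $n\rho^{2k}=1$,
with $\rho$ the order of the correlation attained by a ridge-type index.
\end{abstract}

\section{Introduction}\label{sec:intro}

A clinical prediction model with many candidate predictors is usually fitted with a
penalty and then checked for fit. Suppose the check is valid and finds nothing. The model
may be right. The test may have been a poor one. Or the data may be unable to reveal the
defect, whatever is done with them. The second possibility calls for a better test and
the third for a larger study, so the analyst needs to know which is the case. This paper
gives a general way to recognize the third.

\subsection{The attenuation law for grouped tests}

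In a study of the test of \citet{hosmer1980} after ridge estimation,
\citet[Proposition~3]{ebrahim2026} states an \emph{attenuation law}. If the true and
fitted linear predictors, or indices, are jointly Gaussian with correlation $\rho$, then
grouping on the fitted index multiplies the non-centrality of a departure of Hermite
degree $k$ by $\rho^{2k}$. The same paper defines a visible effect size $\nu$, the part of
a departure that survives conditioning on the fitted index. It finds by simulation that
power curves for index-aligned departures in different dimensions nearly coincide when
plotted against $\nu\sqrt n$.

Those statements concern tests that reduce each patient to a fitted risk. A general test
may use every covariate, reuse the observations in any way, and never estimate the index
at all. It is not evident that such a test must pay for the difficulty of estimation.
Indeed, the mere presence of a signal among $p$ uncorrelated covariates can be detected
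from about $\sqrt p$ observations, long before its direction can be estimated
\citep{ingster2010,kong2018}.

\subsection{The difficulty of bounding every test}

The usual lower bounds do not settle the question. Revealing the true index to the test
gives a valid bound, but removes the attenuation that we wish to measure. The second
moment method compares a mixture with a single product distribution. Here both hypotheses
are mixtures over the unknown coefficients, and both may be very far from pure noise.

One may instead reveal the observations one at a time. Each then carries information
about the departure in two ways. The departure changes its distribution directly, and it
also changes what the earlier observations say about the coefficients. The first
contribution is what a validation study measures, and it is easy to compute. The second
involves the response of a high-dimensional posterior distribution to a change of model.
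We show that the total is controlled by the first contribution alone, evaluated at a
larger sample size.

\subsection{Results}

(a) Theorem~\ref{thm:info} is the inequality $I_n\le(n+\frac12)J_{2n}$ between the
information in $n$ observations and the information in one validation observation. It
requires only a square-integrable score and observations that are independent and
identically distributed given the nuisance parameter.

(b) Theorem~\ref{thm:power} concerns binary regression with arbitrary covariates and an
arbitrary departure. Averaged over any prior, the power of any test exceeds its size by at
most $\frac12\nu(n+\frac12)^{1/2}$. Here $\nu$ is a visible effect size in which the
fitted index is replaced by the whole posterior distribution.

(c) Theorem~\ref{thm:law} is a two-sided attenuation law for Fisher information. It
holds for Gaussian covariates with known covariance, departures of order $k\ge2$, every
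prior on the direction, every $p$ and every $n\ge2k$. Its two sides agree up to constants
and a factor of about four in the sample size. Proposition~\ref{prop:ridge} gives a
corresponding bound on power for any covariate distribution of constant norm, under the
Gaussian prior that corresponds to ridge.

(d) Theorem~\ref{thm:size} gives the order of the sample size needed to tell a fixed
wrong link from a logistic model whose intercept and slope are unknown within a compact
set. The covariates are Gaussian with known covariance. The direction is either sparse or
has known shares on the principal components.

\subsection{Relation to earlier work}

The attenuation law and the visible effect size are due to \citet{ebrahim2026}. Testing
fit by trying to predict residuals is the idea of \citet{shah2018} and
\citet{jankova2020}, and Theorem~\ref{thm:power} is a converse to that idea. The formula
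in Theorem~\ref{thm:size}(b), read at $k=1$, is the known rate for detecting a sparse
signal against pure noise \citep{ingster2010,collier2017}. In our problem both hypotheses
contain a signal of the same strength.

Comparisons of two mixtures have generally relied on special structure.
\citet{robins2009} treat product priors attached to a partition of the sample space.
\citet{kong2018} obtain sublinear sample sizes, with lower bounds, for estimating
explained variance. \citet{skeja2026} find sharp thresholds between two planted models for
tests that are polynomials of low degree. We know of no earlier inequality of the form of
Theorem~\ref{thm:info}.

Its proof uses the decomposition of \citet{hoeffding1948} and a jackknife difference of
the kind studied by \citet{efron1981}. Related variance inequalities were used to compare
Fisher informations in the central limit theorem by \citet{artstein2004} and
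\citet{madiman2007}. Our tests are built from moment estimators like those of
\citet{kong2018} and \citet{chen2024}. Proposition~\ref{prop:prior} combines a Hermite
calculation that is standard for single-index models \citep{damian2024} with the planting
argument as used by \citet{mossel2022}.

Section~\ref{sec:ineq} proves the inequality and the bound on power.
Section~\ref{sec:law} derives the attenuation law, Section~\ref{sec:size} gives the sample
sizes, and Section~\ref{sec:disc} records what remains open.

\section{An information inequality}\label{sec:ineq}

\subsection{Notation}

Let $u$ be a nuisance parameter with prior $\Pi$. Given $u$, let $\xi_0,\xi_1,\ldots$ be
independent and identically distributed, and write $D_m=(\xi_1,\dots,\xi_m)$. Let
$\score_i=\score(u,\xi_i)$ satisfy $\E(\score_i\mid u)=0$ and $\E\score_i^2<\infty$. Define
\begin{equation}\label{eq:IJ}
 I_n=\E\Bigl[\Bigl\{\E\Bigl(\sum_{i=1}^n\score_i\Bigm| D_n\Bigr)\Bigr\}^2\Bigr],
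 \qquad
 J_m=\E\bigl[\{\E(\score_0\mid\xi_0,D_m)\}^2\bigr].
\end{equation}

Suppose $\score$ is the score for a parameter $\theta$ when $u$ is known. Then $I_n$ is
the Fisher information about $\theta$ in $n$ observations, with $u$ integrated out.
Equivalently, it is the largest value of $(d\E T/d\theta)^2/\var(T)$ over all statistics
$T$, so it is the largest local non-centrality available.

The quantity $J_m$ describes a validation experiment. We form the posterior for $u$ from a
development sample $D_m$, hold it fixed, and let $\theta$ vary only in the distribution of
one new observation. The expected information in that observation is $J_m$.

\subsection{The inequality}

\begin{theorem}\label{thm:info}
For all integers $m>n\ge1$,
\[
 I_n\le(m+1)\,\kappa\,J_m,\qquad \kappa=\max_{j\in\{1,2,\dots\}}j(n/m)^j .
\]
In particular,
\begin{equation}\label{eq:main}
 I_n\le\bigl(n+\tfrac12\bigr)J_{2n}.
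\end{equation}
\end{theorem}

\begin{proof}
Let $\Phi=\E(\sum_{i\le n}\score_i\mid D_n)$, a symmetric function of $n$ observations.
Then $I_n=\E\Phi^2=n\E(\Phi\score_1)$. Let $A$ be the average of this function over all
subsets of size $n$ of $\xi_0,\dots,\xi_m$. Let $B$ be its average over all subsets of
size $n$ of $\xi_1,\dots,\xi_m$.

A term that omits $\xi_0$ is orthogonal to $\score_0$, and a fraction $n/(m+1)$ of the
terms of $A$ contain $\xi_0$. Since $A-B$ is a function of $(\xi_0,D_m)$,
\begin{equation}\label{eq:cs}
 \frac{I_n}{m+1}=\E\{(A-B)\score_0\}
 =\E\{(A-B)\,\E(\score_0\mid\xi_0,D_m)\}
 \le\{\E(A-B)^2\}^{1/2}J_m^{1/2}.
\end{equation}

To bound $\E(A-B)^2$ we condition on $u$, which makes the observations independent. Let
$v_j=v_j(u)$ be the total variance of the terms of order $j$ in the Hoeffding
decomposition of $\Phi$, so that $\sum_{j=1}^nv_j=\var(\Phi\mid u)$. The $U$-statistic
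with kernel $\Phi$ on $N$ observations has conditional variance
$\sum_jv_j\binom nj/\binom Nj$ \citep{hoeffding1948}.

Now $A$ is the mean of the $m+1$ leave-one-out statistics, of which $B$ is one.
Exchangeability gives $\E(AB\mid u)=\E(A^2\mid u)$. Also $A$ and $B$ have the same
conditional mean. Hence
\begin{align*}
 \E\{(A-B)^2\mid u\}
 &=\var(B\mid u)-\var(A\mid u)\\
 &=\sum_{j=1}^nv_j\,\frac{\binom nj}{\binom mj}\,\frac{j}{m+1}
 \le\frac{\kappa}{m+1}\var(\Phi\mid u),
\end{align*}
where we used $\binom mj/\binom{m+1}j=1-j/(m+1)$ and $\binom nj/\binom mj\le(n/m)^j$. So
$\E(A-B)^2\le\kappa I_n/(m+1)$, and substitution in \eqref{eq:cs} proves the first claim.
When $m=2n$ we have $\kappa=\max_jj2^{-j}=\frac12$.
\end{proof}

\begin{remark}
Both constants in \eqref{eq:main} are asymptotically sharp. If $u$ is known, then
$I_n=nJ_m$ for every $m$, so the multiplier cannot be less than $n$.

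For the sample size, take $u\sim N(0,\tau^2)$ and $\xi\mid u\sim N(\theta u,1)$ at
$\theta=1$, so that $\score=u(\xi-u)$. Given $N$ observations with sum $S$, the posterior
is $N(wS,w)$ with $w=\tau^2/(1+N\tau^2)$. The posterior mean of $\score_i$ is
$wS\xi_i-w^2S^2-w$. As $\tau\to0$ this gives $I_n\sim2n^2\tau^4$ and
$J_m\sim(m+2)\tau^4$. Thus \eqref{eq:main} fails for large $n$ if $2n$ is replaced by
$cn$ with $c<2$.

A smaller development sample can still be used at the price of a larger multiplier,
because $\kappa\le1/\{e\log(m/n)\}$.
\end{remark}

\subsection{The visible effect size}

Now let $\xi=(x,y)$ with $y\in\{0,1\}$. The two hypotheses are
$\Pr(y=1\mid x,u)=g_0(u,x)$ and $\Pr(y=1\mid x,u)=g_1(u,x)$. The prior and the
distribution of $x$ given $u$ are arbitrary, and are the same under both. In particular,
$u$ may include an unknown covariate distribution or an unknown direction of departure.

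Put $h=g_1-g_0$ and $g_\theta=g_0+\theta h$. Draw $D_{2n}$ from the model $g_\theta$, and
let $x$ belong to a new observation. The predicted risk and the predicted departure are
\[
 \hat g=\E\{g_\theta(u,x)\mid x,D_{2n}\},\qquad \hat h=\E\{h(u,x)\mid x,D_{2n}\}.
\]
With the convention $0/0=0$, define
\begin{equation}\label{eq:nu}
 \nu_\theta^2=\E\Bigl\{\frac{\hat h^2}{\hat g(1-\hat g)}\Bigr\},\qquad
 \nu=\int_0^1\nu_\theta\,d\theta .
\end{equation}
The \emph{advantage} of a test is its rejection probability under $g_1$ minus that under
$g_0$, both averaged over the prior.

\begin{theorem}\label{thm:power}
Every test based on $n$ observations has advantage at most
$\frac12\nu(n+\frac12)^{1/2}$. In particular, a test of level $\alpha$ for every $u$ has
average power at most $\alpha+\frac12\nu(n+\frac12)^{1/2}$.
\end{theorem}

\begin{proof}
For $0<\theta<1$ the score is
\begin{equation}\label{eq:score}
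 \score=\frac{h\,(y-g_\theta)}{g_\theta(1-g_\theta)},
\end{equation}
which is bounded by $1/\min(\theta,1-\theta)$. By Bayes' formula, its expectation given
$(x,y,D_{2n})$ is $\hat h/\hat g$ if $y=1$ and $-\hat h/(1-\hat g)$ if $y=0$. Therefore
$J_{2n}=\nu_\theta^2$.

The rejection probability $\E_\theta\varphi$ of a test $\varphi\in[0,1]$ is a polynomial
in $\theta$. With $\Phi$ as in the previous proof, its derivative is
$\E_\theta(\varphi\sum_i\score_i)=\cov_\theta(\varphi,\Phi)\le\frac12I_n^{1/2}$. Apply
\eqref{eq:main} and integrate over $\theta$.
\end{proof}

\section{The attenuation law for every test}\label{sec:law}

\subsection{Departures of order $k$}

Let $Z$ be standard normal, and let $H_j=\mathrm{He}_j/\sqrt{j!}$ be the orthonormal
Hermite polynomials. Write $a_j(f)=\E\{f(Z)H_j(Z)\}$. A \emph{link} is a measurable
function $g:\R\to[0,1]$ whose prevalence $\pi=a_0(g)$ lies in $(0,1)$. The logistic links
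are $g(z)=\{1+\exp(-\beta_0-\gamma z)\}^{-1}$.

We use two standard facts \citep{janson1997}. For jointly standard normal $Z,Z'$ with
correlation $r$, $\E\{H_j(Z)H_l(Z')\}$ equals $r^j$ if $j=l$ and zero otherwise. For a
polynomial $L$ of degree $d$ in Gaussian variables and $q\ge2$, hypercontractivity gives
$\|L\|_q\le(q-1)^{d/2}\|L\|_2$.

Call $h$ a \emph{departure from $g$ of order $k$ and size $\delta$} if
\begin{equation}\label{eq:order}
 a_j(h)=0\quad(0\le j<k),\qquad h^2\le\delta^2g(1-g).
\end{equation}
Its score is \eqref{eq:score} with $g$ in place of $g_\theta$. Order is measured on the
probability scale. For example, adding $\theta w(z)$ to a logistic predictor with
$\gamma\ne0$ gives $h=g(1-g)w$ at $\theta=0$. Take $w$ to be the orthogonal polynomial of
degree $k$ for the normal density weighted by $g(1-g)$. Then \eqref{eq:order} holds with
finite $\delta$, and $a_k(h)\ne0$.

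For two links $g_0,g_1$ with mean $\bar g$, put
\[
 \Delta^2=\sup_z\frac{\{g_1(z)-g_0(z)\}^2}{\bar g(z)\{1-\bar g(z)\}}\le4 .
\]
Suppose their Hermite coefficients agree below degree $k\ge1$. Every $g_\theta$ then has
the same prevalence. Concavity gives
$g_\theta(1-g_\theta)\ge2\min(\theta,1-\theta)\bar g(1-\bar g)$. So $g_1-g_0$ is a
departure from $g_\theta$ of order $k$ and size $\delta_\theta$, where
\begin{equation}\label{eq:path}
 \delta_\theta=\Delta\{2\min(\theta,1-\theta)\}^{-1/2},\qquad
 \int_0^1\delta_\theta\,d\theta=2\Delta .
\end{equation}

\subsection{Gaussian covariates and an arbitrary prior}\label{sec:gauss}

Consider the model
\begin{equation}\label{eq:model}
 x\sim N(0,I_p),\qquad \Pr(y=1\mid x,u)=g(u^\top x),\qquad \|u\|=1,
\end{equation}
with any prior on $u$. A known covariance $\Sigma$ is reduced to this case by whitening,
and $u$ is then proportional to $\Sigma^{1/2}\beta$.

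Let $u'$ be drawn from the posterior given $D_m$, conditionally independently of $u$. The
\emph{overlap} $Q=u^\top u'$ is the correlation between the two indices. Write
\begin{equation}\label{eq:R}
 R_k(m)=\E Q^k=\E\|\E(u^{\otimes k}\mid D_m)\|^2 .
\end{equation}
Given the data, the largest expected correlation between a fitted index and the true one
is $\|\E(u\mid D_m)\|$, and $R_1(m)$ is its mean square. If $Q$ is concentrated at a value
$\rho^2$, then $\rho$ is the best attainable correlation and $R_k$ reduces to $\rho^{2k}$.
We do not assume concentration.

\begin{theorem}\label{thm:law}
In model \eqref{eq:model}, let $a_1(g)\ne0$, and let $h$ be a departure of order $k\ge2$
and size $\delta$. For every prior, every $p$ and every $n\ge2k$,
\[
 c\,a_k(h)^2\,nR_k(\lfloor n/2\rfloor)\ \le\ I_n\ \le\ C\,\delta^2\,nR_k(2n+1).
\]
The positive constants $c$ and $C$ depend only on $k$, $\pi$ and $a_1(g)$.
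\end{theorem}

The dimension, the covariance and any structure in the coefficients thus matter only
through how well the index can be learnt. The upper bound needs the following estimate of
the validation information.

\begin{lemma}\label{lem:J}
In model \eqref{eq:model}, let $h$ be a departure of order $k\ge1$ and size $\delta$. Let
$K$ be the even one of $k$ and $k+1$. Then, with $C$ depending only on $k$ and $\pi$,
\[
 J_m\le C\delta^2\{R_k(m)+R_K(m)\}\le2C\delta^2\,\E|Q|^k .
\]
\end{lemma}

\begin{proof}
As in Theorem~\ref{thm:power}, $J_m=\E[\hat h^2/\{\hat g(1-\hat g)\}]$, where the
predictions now use $D_m$. Work conditionally on $D_m$, and put
\[
 F_j(x)=\E\{H_j(u^\top x)\mid x,D_m\},\qquad r_j=\E(Q^j\mid D_m).
\]
Each $F_j$ is a polynomial of degree at most $j$ in $x$. Writing a product of two
posterior means as an expectation over $(u,u')$ shows that the $F_j$ are orthogonal and
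that $\E F_j^2=r_j$. Moreover
\[
 \hat g=\pi+\sum_{j\ge1}a_j(g)F_j,\qquad \hat h=\sum_{j\ge k}a_j(h)F_j .
\]
Since $|Q|\le1$ and $K$ is even, $r_j\le r_K$ for $j\ge K$. Hence
$\E\hat h^2\le\delta^2(r_k+r_K)$.

It remains to control the denominator. Write $\hat g-\pi=L+L'$, where $L$ contains the
terms with $j<K$. Then $\E L'^2\le r_K$ and $\E L^2\le\E(|Q|\mid D_m)\le r_K^{1/K}$.
Hypercontractivity gives $\E L^{2K}\le Cr_K$. Let $\epsilon=\min(\pi,1-\pi)/4$. By
Markov's inequality, the event $|\hat g-\pi|>2\epsilon$ has probability at most $Cr_K$.

Off that event, $\hat g(1-\hat g)\ge\epsilon$. On it we use Jensen's inequality twice:
\[
 \hat h^2\le\delta^2\,\E\{g(1-g)\mid x,D_m\}\le\delta^2\hat g(1-\hat g).
\]
Adding the two contributions and averaging over $D_m$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Write $a_j=a_j(g)$, so that $\E(yx\mid u)=a_1u$.

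\emph{Upper bound.} Theorem~\ref{thm:info} and Lemma~\ref{lem:J} give
$I_n\le C\delta^2n\{R_k(2n)+R_K(2n)\}$. By \eqref{eq:R} and Jensen's inequality, $R_k(m)$
is non-decreasing in $m$. This settles even $k$.

For odd $k$, let $A=\E(u^{\otimes(k+1)}\mid D_{2n})$. Let $B$ be the tensor of order $k$
obtained by contracting $A$ with $y_{2n+1}x_{2n+1}$. Then
\[
 \E\langle B,u^{\otimes k}\rangle=a_1R_{k+1}(2n),\qquad
 \E\|B\|^2\le\E\|A\|^2=R_{k+1}(2n).
\]
Since $B$ is a function of $D_{2n+1}$, the Cauchy--Schwarz inequality gives
$a_1^2R_{k+1}(2n)\le R_k(2n+1)$, as required.

\emph{Lower bound.} Let $m=\lfloor n/2\rfloor$, and now put
$A=\E(u^{\otimes k}\mid D_m)$. Let $F_k$ be as in Lemma~\ref{lem:J}. On the other $n-m$
observations, let $T_1$ be the mean of $y_iF_k(x_i)$. On the same observations, let $T_2$
be the $U$-statistic with kernel
$\langle A,y_{i_1}x_{i_1}\otimes\dots\otimes y_{i_k}x_{i_k}\rangle$. Put
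\[
 T=T_1-(a_k/a_1^k)\,T_2 .
\]
Given $(u,D_m)$, the means of $T_1$ and $T_2$ are $a_k\langle A,u^{\otimes k}\rangle$ and
$a_1^k\langle A,u^{\otimes k}\rangle$. Thus $\E(T\mid u,D_m)=0$. Both kernels have
conditional second moment at most $\|A\|^2$. The conditional variances of $T_1$ and $T_2$
are therefore at most $\|A\|^2/(n-m)$ and $k\|A\|^2/(n-m)$. Hence $\E T^2\le CR_k(m)/n$.

For $i\le m$ we have $\E(T\score_i)=0$, because $T$ is conditionally centred. For $i>m$
we have $\E(y_i\score_i\mid u,x_i)=h(u^\top x_i)$, and so
\[
 \E\{y_iF_k(x_i)\score_i\mid u,D_m\}=a_k(h)\langle A,u^{\otimes k}\rangle,\qquad
 \E(y_ix_i\score_i\mid u)=a_1(h)u=0 .
\]
The second identity shows that $T_2$ is orthogonal to these scores. Consequently
$\E(T\sum_i\score_i)=a_k(h)R_k(m)$. The square of this quantity is at most $I_n\E T^2$,
which gives the lower bound.
\end{proof}

\subsection{The ridge prior and non-Gaussian covariates}

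The Gaussian distribution in Lemma~\ref{lem:J} can be supplied by the prior instead of the
covariates.

\begin{proposition}\label{prop:ridge}
Let $x$ have any distribution on the unit sphere of $\R^p$, let $\beta\sim N(0,I_p)$
independently, and let $\Pr(y=1\mid x,\beta)=g(\beta^\top x)$. Let $\varrho$ be the length
of the projection of $x$ on the span of $2n$ independent copies. If the Hermite
coefficients of two links agree below degree $k\ge1$, every test between them based on $n$
observations has advantage at most $C\Delta(n\E\varrho^{2k})^{1/2}$. The constant depends
only on $k$ and $\pi$.
\end{proposition}

\begin{proof}
Add the values $\beta^\top x_1,\dots,\beta^\top x_{2n}$ to the development data. By
Jensen's inequality this can only increase $J_{2n}$. Given all the covariates, the index
of the new observation is $\varrho Z+(1-\varrho^2)^{1/2}Z'$ for independent standard
normal $Z$ and $Z'$. Here $\varrho Z$ is determined by the added values, and $Z'$ is
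independent of the development data.

The proof of Lemma~\ref{lem:J} now applies conditionally on the covariates, with
$F_j=\varrho^jH_j(Z)$ and $Q=\varrho^2$. It gives
$\nu_\theta^2\le C\delta_\theta^2\E\varrho^{2k}$. Apply Theorem~\ref{thm:power} and
\eqref{eq:path}.
\end{proof}

This covers discrete and arbitrarily dependent covariates. The quantity $\varrho$ depends
on the covariates alone.

\subsection{A bound computed from the prior}

Return to model \eqref{eq:model}. The next result avoids any calculation with the
posterior. Let $Q_0$ be the inner product of two independent draws from the prior, and put
\[
 \psi(t)=t^{-1}\log\E\cosh(tQ_0).
\]

\begin{proposition}\label{prop:prior}
In model \eqref{eq:model}, suppose that the Hermite coefficients of two links agree below
degree $k\ge1$. For every prior, every test between them based on $n$ observations has
advantage at most
\[
 C\Delta\,n^{1/2}\{\psi(4n)+1/n\}^{k/2}.
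\]
The constant depends only on $k$ and $\pi$.
\end{proposition}

\begin{proof}
Fix any link $g$ of prevalence $\pi$. Let $P_*$ be the distribution under which the
responses are Bernoulli with mean $\pi$, independently of the covariates. Let $L_u$ be the
likelihood ratio of $D_m$ against $P_*$, and let $\bar L$ be its prior mean. Since
$\sum_{j\ge1}a_j(g)^2\le\pi(1-\pi)$,
\[
 \E_*(L_uL_{u'})
 =\Bigl\{1+\frac{\sum_{j\ge1}a_j(g)^2(u^\top u')^j}{\pi(1-\pi)}\Bigr\}^m
 \le e^{m|u^\top u'|}.
\]
The true direction, a posterior draw and the data have joint density $L_uL_{u'}/\bar L$
with respect to $\Pi\times\Pi\times P_*$. Under this joint law,
$\Pr(\bar L<\epsilon)\le\epsilon$. Therefore, for all $\epsilon,t>0$,
\[
 \Pr(|Q|>t)\le\epsilon+\epsilon^{-1}\E\bigl(e^{m|Q_0|};\,|Q_0|>t\bigr)
 \le\epsilon+2\epsilon^{-1}e^{2m\psi(2m)-mt}.
\]
Minimizing over $\epsilon$ gives $\Pr(|Q|>t)\le3\exp[-m\{t-2\psi(2m)\}/2]$. Integrating
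the tail yields $\E|Q|^k\le C\{\psi(2m)+1/m\}^k$.

Use this with $m=2n$ for each link $g_\theta$. Lemma~\ref{lem:J}, \eqref{eq:path} and
Theorem~\ref{thm:power} complete the proof.
\end{proof}

\section{The sample size needed to detect a wrong link}\label{sec:size}

\subsection{Collinear and sparse designs}

Fix a link $g_1$ with $0<g_1<1$ and $a_1(g_1)>0$ that is not almost everywhere equal to a
logistic link. On the logistic family, $(a_0,a_1)$ is the gradient of the strictly convex
function $\E\log(1+e^{\beta_0+\gamma Z})$, so it determines $(\beta_0,\gamma)$. Since
$0<g_1<1$, the population logistic likelihood has a maximizer $g_0$. By the score
equations, $g_0$ and $g_1$ have the same $a_0$ and $a_1$. Let $k\ge2$ be the first degree
at which their coefficients differ.

The order $k$ is at most the number of sign changes of $g_1-g_0$, since a polynomial of
that degree can match its signs. An omitted quadratic in the index therefore has $k=2$. An
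omitted cubic in a logit that is odd in the index has $k=3$.

Let $\mathcal K\subset\R\times(0,\infty)$ be a fixed compact set containing the parameters
of $g_0$, and let $\mathcal U$ be a set of unit vectors. In model \eqref{eq:model} we test
\[
 H_0:\ g\text{ logistic},\ (\beta_0,\gamma)\in\mathcal K,\ u\in\mathcal U
 \qquad\text{against}\qquad H_1:\ g=g_1,\ u\in\mathcal U .
\]
Let $\mathcal R_n$ be the infimum over all tests of the sum of the two worst-case error
probabilities.

\begin{theorem}\label{thm:size}
Let $n\to\infty$, with $p$ and the parameters of $\mathcal U$ varying arbitrarily.

(a) Let $\mathcal U=\{u:u_j^2=\lambda_j\text{ for all }j\}$, for given
$\lambda_j\ge0$ with sum one, and put
\[
 \rho^2=\sum_{j=1}^p\frac{n\lambda_j^2}{1+n\lambda_j}.
\]
Then $\mathcal R_n\to1$ if $n\rho^{2k}\to0$, and $\mathcal R_n\to0$ if
$n\rho^{2k}\to\infty$.

(b) Let $\mathcal U$ consist of the unit vectors with at most $s$ non-zero entries, where
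$1\le s\le p$, and put
\[
 n_*=s\log\bigl(1+p^{k/(k+1)}/s\bigr).
\]
Then $\mathcal R_n\to1$ if $n/n_*\to0$, and $\mathcal R_n\to0$ if $n/n_*\to\infty$.
\end{theorem}

In (a), take the coordinates to be the standardized principal components. Then
$\lambda_j$ is the share of the variance of the index carried by component $j$. If $\beta$
has the same magnitude along every principal axis, the $\lambda_j$ are proportional to the
eigenvalues of $\Sigma$. The index used in the proof is then the least squares ridge
index, with $\Sigma$ in place of the sample covariance and penalty $\tr(\Sigma)/n$.

For example, let $\lambda_j\propto j^{-\omega}$ with $\frac12<\omega<1$. Splitting the sum
at $n\lambda_j=1$ gives $\rho^2\asymp(n/p)^{(1-\omega)/\omega}$ for
$p^{1-\omega}\le n\le p$. The critical sample size is therefore
\[
 p^{\,k(1-\omega)/\{\omega+k(1-\omega)\}} .
\]
The exponent falls continuously to zero as $\omega$ approaches one. In this family,
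stronger collinearity makes a wrong link easier to detect.

In (b), sparsity improves the order of the sample size only when $s$ is of smaller order
than $p^{k/(k+1)}$. The point at which it starts to help depends on the departure.

\subsection{Proof of the lower bounds}

We test $g_0$ against $g_1$ and apply Proposition~\ref{prop:prior}. Since $k\ge2$, it
suffices to find a prior on $\mathcal U$ with $n\psi(4n)^k\to0$.

(a) Give the coordinates independent uniform signs. Then
$\E\cosh(tQ_0)=\prod_j\cosh(t\lambda_j)$. Using $\log\cosh t\le\min(t,t^2/2)$ for $t\ge0$,
we get $\psi(4n)\le\sum_j\min(\lambda_j,2n\lambda_j^2)\le4\rho^2$.

(b) Choose a support of size $s$ uniformly, with independent entries $\pm s^{-1/2}$ on it.
The size $N$ of the intersection of two supports is hypergeometric. Its moment generating
function is at most that of the binomial distribution with parameters $s$ and $s/p$
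\citep[Theorem~4]{hoeffding1963}. So
\[
 \E\cosh(tQ_0)=\E\{\cosh(t/s)^N\}\le\exp\bigl[(s^2/p)\{\cosh(t/s)-1\}\bigr].
\]
As $\cosh t-1\le t^2e^t/2$ for $t\ge0$, we have $\psi(4n)\le(2n/p)e^{4n/s}$.

Put $P=p^{k/(k+1)}$, $L=\log(1+P/s)$ and $n=\epsilon n_*$. For $\epsilon\le1/8$,
\[
 n\psi(4n)^k\le2^k\Bigl(\frac{ne^{4n/s}}{P}\Bigr)^{k+1}
 =2^k\Bigl(\frac{\epsilon Le^{4\epsilon L}}{e^L-1}\Bigr)^{k+1}\le2^k\epsilon^{k+1},
\]
because $Le^{L/2}\le e^L-1$. \qed

\subsection{Tests that attain the bounds}

Write $a_j$ for the coefficients of the true link. All statements below are uniform over
both hypotheses, and on both $a_1\ge a_*$ for some constant $a_*>0$. The null values of
$(a_0,a_1,a_k)$ form a compact set that does not contain the value for $g_1$. It is
therefore enough to estimate this triple consistently. The mean response estimates $a_0$.

Take two disjoint samples of size $m=\lfloor n/2\rfloor$. Let $\hat\mu$ and $\hat\mu'$ be
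the means of $y_ix_i$ in the two samples. Each has expectation $a_1u$ and covariance at
most $I_p/m$. From the first sample we shall construct a vector $b$, whose index has
correlation $r=b^\top u/\|b\|$ with the true one. On the second sample put
\[
 t_j=m^{-1}\sum_iy_iH_j(b^\top x_i/\|b\|).
\]
Given $b$, this has mean $a_jr^j$ and variance at most $1/m$. If $nr^{2k}\to\infty$ in
probability, then $t_k/t_1^k$ is consistent for $a_k/a_1^k$. It remains to construct such
a $b$ and to estimate $a_1$.

(a) Put $w_j=n\lambda_j/(1+n\lambda_j)$ and $b_j=w_j\hat\mu_j$. Then
$\sum_jw_j\lambda_j=\rho^2$, and
\[
 \E(b^\top u)=a_1\rho^2,\qquad \var(b^\top u)\le\rho^2/m,\qquad
 \E\|b\|^2\le\sum_jw_j^2(\lambda_j+1/m)\le4\rho^2 .
\]
Since $n\rho^2\ge n\rho^{2k}\to\infty$, we have $b^\top u=a_1\rho^2\{1+o_P(1)\}$. Hence
$1/r=O_P(1/\rho)$ and $nr^{2k}\to\infty$. Given $b$, the statistic $b^\top\hat\mu'$ has
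mean $a_1b^\top u$ and variance at most $\|b\|^2/m$. So $b^\top\hat\mu'/\rho^2$ is
consistent for $a_1^2$.

(b) Obtain $b$ by soft thresholding each coordinate of $\hat\mu$ at
$\tau=a_*/(2\sqrt s)$. No coordinate moves by more than $\tau$, so
\[
 b^\top u\ge\hat\mu^\top u-\tau\sqrt s\ge a_*/2-O_P(n^{-1/2}).
\]
Outside the support of $u$, and given the responses, $\hat\mu_j$ is centred normal with
variance at most $1/m$. For such $j$ we therefore have $\E b_j^2\le m^{-1}e^{-m\tau^2/2}$.
It follows that
\[
 \E\|b\|^2\le1+s/m+(p/m)e^{-m\tau^2/2}\le C\{1+(p/n)e^{-cn/s}\}.
\]
The term $s/m$ is absorbed by the first term on the right if $n\ge s$, and by the second
otherwise. Thus $r^{-2}=O_P\{1+(p/n)e^{-cn/s}\}$.

So $nr^{2k}\to\infty$ provided that $ne^{c'n/s}/P\to\infty$, where $c'=ck/(k+1)$. Write
$n=Mn_*$. Once $c'M\ge1$,
\[
 \frac{ne^{c'n/s}}{P}=\frac{MLe^{c'ML}}{e^L-1}\ge M,
\]
and $M\to\infty$ by assumption.

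We estimate $a_1$ in one of two ways. If $s>\sqrt p$, then $n_*\ge\sqrt p\log2$, because
$n_*$ increases with $s$. The statistic $\hat\mu^\top\hat\mu'$ has mean $a_1^2$ and
variance at most $2/m+p/m^2\to0$.

If $s\le\sqrt p$, then $n_*\ge s\log(1+p^{1/6})$, so $s\log(2p)/n\to0$. Take the Euclidean
norm of the $s$ coordinates of $\hat\mu$ that are largest in absolute value. It differs
from $a_1$ by at most $\sqrt s\,\|\hat\mu-a_1u\|_\infty$. The coordinates of $y_ix_i$ are
uniformly sub-Gaussian, so this difference is $O_P[\{s\log(2p)/n\}^{1/2}]$. \qed

\section{Discussion}\label{sec:disc}

For Gaussian covariates with known covariance, the attenuation observed for grouped tests
is a property of the data. Up to constant factors, including one in the sample size, no
statistic has more local non-centrality than one that learns on half the sample and checks
a Hermite moment on the other half. When the bound of Theorem~\ref{thm:power} is small, a
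failure to reject says almost nothing about that departure, and a different test will not
help. Only more observations, or more knowledge about the coefficients, can do so.

Three limitations should be stated.

(a) For a general prior, the two-sided result concerns Fisher information. The bound on
power is general, but we have matched it by consistent tests only for the two families of
Theorem~\ref{thm:size}. That theorem gives orders of magnitude and not constants.

(b) The tests that attain the bounds use Gaussian covariates with known covariance. The
impossibility results remain valid when the covariance is unknown, but they may then cease
to be sharp. The tests were designed to prove attainability, and we have not examined them
numerically.

(c) Nothing here establishes the validity of the prepivoted test of \citet{ebrahim2026}
when $p$ is proportional to $n$. Our results bound the amount by which its power can
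exceed its size, as they do for any other test.

Theorem~\ref{thm:info} makes no use of regression or of normality. It applies to any
problem with conditionally independent and identically distributed observations in which a
nuisance parameter is too large to estimate well. In such a problem it reduces a bound on
all procedures to a calculation about one new observation.

\end{document}
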